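# Unconstrained Online Convex Optimization with Forgiven Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner that knows no bound on its gradients cannot match the regret of one that does: Cutkosky and Boahen showed that it must pay an exponential penalty. Their adversary inflicts the whole penalty in one round. We ask how many rounds must be removed from the regret before the penalty disappears, and we answer this up to constants for every known-scale regret bound that is a convex function of the comparator norm. With $k$ rounds removed, regret $O((1+\|u\|^q)L_{\max}\sqrt T)$ is achievable exactly when $q\ge 2^{1/(k+1)}$. For the $\|u\|\log\|u\|$ bound, the optimal penalty is $\exp(\Theta(\sqrt T/(k+1)))$ until $k$ reaches order $T^{1/4}/\sqrt{\log T}$, where it collapses to a constant. All of our upper bounds come from one black-box reduction, TOLLGATE.

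## 1 Online Convex Optimization with Forgiven Rounds

In each of $T\ge2$ rounds, a learner picks $w_t$ in a real Hilbert space $W$ and then observes a subgradient $g_t$ of a convex loss $\ell_t$ at $w_t$. Since $\ell_t(w_t)-\ell_t(u)\le g_t\cdot(w_t-u)$ in every round, we work with linear losses and the regret
$$R_T(u)=\sum_{t=1}^T g_t\cdot(w_t-u).$$
Write $L_{\max}=\max_t\|g_t\|$ and $\|g\|^2_{1:T}=\sum_t\|g_t\|^2$. Let $L_1$ be the norm of the first nonzero gradient, and let $\rho=L_{\max}/L_1$. Logarithms are base 2. The horizon is known, except in Appendix B.

When $L_{\max}$ is given, the optimal regret is of order $L_{\max}(1+\|u\|\sqrt{T\log(2+\|u\|T)})$ [3]. Answering a question of Orabona and Pál [4], Cutkosky and Boahen [1, 2] proved that without $L_{\max}$, bounds of this kind need an exponentially large additive term. Later work replaces that term with other penalties. One can obtain $O((1+\|u\|^2)L_{\max}\sqrt T)$ [5] or $\tilde O(L_{\max}((1+\|u\|)\sqrt T+\|u\|^3))$ [6], and Mhammedi and Koolen [7] showed that the exponents 2 and 3 cannot be lowered. One can also give up linear dependence on $L_{\max}$ [8]; see [9, 10] for recent developments.

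The lower bounds in [1, 2, 7] all rest on a single large gradient, and say nothing once that round is deleted. In the other direction, a learner can double a guess for $L_{\max}$ whenever it is violated, and ask us to disregard every violation. That costs up to $\log\rho$ rounds, which can be linear in $T$. So we ask: *on how many rounds does ignorance of $L_{\max}$ actually hurt?* Four definitions make this precise.

- **Regret with $k$ forgiven rounds:** $R_T^{(k)}(u)=\min_{|F|\le k}\sum_{t\notin F}g_t\cdot(w_t-u)$.
- **Profile:** a function $\phi(x)=\epsilon+x\Lambda(x)$, where $\epsilon>0$ and $\Lambda:[0,\infty)\to[1,\infty)$ is nondecreasing. Both may depend on $T$. Every positive convex function with slope at least 1 is a profile.
- **Feasible profile:** some learner guarantees $R_T(u)\le\phi(\|u\|)$ for all $u$, whenever all $\|g_t\|\le1$.
- **$k$-attainable profile:** some learner guarantees $R_T^{(k)}(u)\le L_{\max}\phi(\|u\|)$ for all $u$ and all gradient sequences.

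Our lower bounds let $F$ depend on $u$. Our upper bounds exhibit one set $F$ that works for every $u$.

The closest earlier notion is the robust regret of van Erven et al. [11], which also sums over a subset of rounds. There the domain is bounded and the adversary chooses the subset. Zhang and Cutkosky [12] treat unconstrained learning with corrupted gradients. Our gradients are uncorrupted, and the omitted rounds are the learner's worst.

We first construct an adversary that survives $k$ deletions (Section 2). We then give a matching algorithm and two general characterizations (Section 3). For fixed $k$, attainability is decided by iterating $\phi$ from $0$. Section 4 derives the following consequences, where $\lambda=\log(2+\|u\|T)$.

| Regret, up to a constant factor | Forgiven rounds necessary and sufficient |
|---|---|
| $(1+\Vert u\Vert^q)L_{\max}\sqrt T$, with $q>1$ | the least $k\ge0$ with $q^{k+1}\ge2$ |
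| $L_{\max}(1+\Vert u\Vert\sqrt T\,\lambda)$ | $\Theta(T^{1/4}/\sqrt{\log T})$ |
| $L_{\max}(1+\Vert u\Vert\sqrt{T\lambda})$ | $\Theta((T/\log T)^{1/3})$ |
| $\Vert u\Vert\sqrt{\Vert g\Vert^2_{1:T}\lambda}+L_{\max}(1+\Vert u\Vert\lambda)$ | $\Theta(\sqrt{T/\log T})$ |

In the two middle rows, a constant number of rounds suffices whenever $\rho$ is polynomial in $T$.

## 2 Lower Bound with $k$ Forgiven Rounds

The adversary of [1] rewards the learner until $w_t$ crosses a threshold, and then strikes with a large gradient. Repeating this is not enough. Once a strike is forgiven, the learner keeps the reward that preceded it, and that reward may pay for the other strikes. We therefore lower the threshold from phase to phase, so that every strike outweighs all rewards together.

**Theorem 1.** *Let $\phi$ be a profile, let $k\ge0$, and put $K=k+1$. Suppose that integers $n_0,\dots,n_k$ and the numbers*
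$$x_0=8K\epsilon,\qquad x_{j+1}=2Kn_jx_j$$
*satisfy $n_j\ge16\max\{K,\Lambda(x_j)\}$ and $\sum_jn_j\le T$. Then an adversary choosing $g_t\in\mathbb R$ after seeing $w_t\in\mathbb R$ can ensure that $\rho\le\prod_j2Kn_j$ and that, for some $u$,*
$$R_T^{(k)}(u)>L_{\max}\phi(|u|)+|u|\sqrt{\Lambda(|u|)\,\|g\|^2_{1:T}}.\tag{1}$$

*Proof.* Put $G_j=1/(n_jx_j)$ for $0\le j\le k$, and $G_{-1}=1/(4\epsilon)$. Then
$$x_jG_{j-1}=2K,\qquad G_{j-1}=2Kn_jG_j .$$
The adversary runs phases $j=k,k-1,\dots,0$ in this order. In phase $j$, if $w_t<x_j/(4K)$, it plays $g_t=-G_j$, and we call the round *quiet*. Otherwise it *strikes* with $g_t=G_{j-1}$ and ends the phase. If some phase $j$ accumulates $n_j$ quiet rounds, or phase $0$ ends with a strike, all remaining gradients are zero.

Phase $j$ takes at most $n_j$ rounds, and $\rho\le G_{-1}/G_k=\prod_j2Kn_j$. For $u\ge0$, a quiet round of phase $j$ contributes
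$$g_t(w_t-u)\ge G_j\Big(u-\frac{x_j}{4K}\Big)\ge-\frac1{4Kn_j}.$$
So in a phase that ends with a strike, any subset of the quiet rounds contributes more than $-1/(4K)$.

**Case 1: some phase $j$ has $n_j$ quiet rounds.**

Here $L_{\max}=G_j$. Take $u=x_j$. Every earlier strike had $w_t\ge x_{j+1}/(4K)\ge u$, so its contribution is nonnegative. After $k$ deletions, at least $\frac{15}{16}n_j$ rounds of phase $j$ remain, each contributing at least $3/(4n_j)$. Hence
$$R_T^{(k)}(u)\ge\frac{45}{64}-\frac14>0.45 .$$
At most $n_j+1$ gradients have magnitude $G_j$, and at most $n_i$ have magnitude $G_i$ for $i>j$. Moreover, $\sum_{i>j}n_iG_i^2\le G_j\sum_{i>j}G_{i-1}/2\le G_j^2$. Thus $\|g\|^2_{1:T}\le2n_jG_j^2$, and the right side of (1) is at most
$$\frac{\epsilon}{n_jx_j}+\frac{\Lambda(x_j)}{n_j}+\sqrt{\frac{2\Lambda(x_j)}{n_j}}\le\frac1{128}+\frac1{16}+\frac1{\sqrt8}<0.43 .$$

**Case 2: all $K$ phases end with a strike.**

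Here $L_{\max}=G_{-1}$. Take $u=0$. The strike of phase $j$ contributes at least $x_jG_{j-1}/(4K)=1/2$, and at least one strike survives the deletions. Therefore
$$R_T^{(k)}(0)>\tfrac12-\tfrac14=L_{\max}\phi(0).\qquad\blacksquare$$

Playing along a fixed line gives the same theorem in any nonzero Hilbert space.

Our definitions compute $L_{\max}$ over all rounds, so the target is exactly the bound of a learner who is told $L_{\max}$. This convention is needed. Suppose one set $F$ had to work for all $u$, with the maximum taken only over $t\notin F$. Let the adversary play $2T$ whenever $w_t\ge2\epsilon$, and $-1$ otherwise. Retaining any large gradient gives regret above $2T\epsilon$ at $u=0$. Retaining none gives regret at least $2\epsilon(T-|F|)$ at $u=4\epsilon$. So all but $O(\Lambda(4\epsilon))$ rounds would have to be forgiven.

## 3 TOLLGATE

Our algorithm wraps a base learner $\mathcal A$. Before each round, $\mathcal A$ receives a nondecreasing *hint* $h$ that bounds the norm of its next gradient. We call round $t$ a *jump* if $\|g_t\|>h$. A jump is hidden from $\mathcal A$, raises the hint to $2\|g_t\|$, and ends the current *epoch*.

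Fix numbers $0<a_0\le a_1\le\cdots$. On *rung* $j$, the learner is confined to the ball of radius $2a_j$. Each epoch starts on rung $0$. To climb from rung $j$, the gradients must push outward against the boundary by a total of more than $m_jh$, where $m_j$ is the *toll*.

Paying a toll earns the learner a reward of order $m_ja_jh$. The norms of all earlier jumps sum to at most $h$, so this reward covers every earlier jump that occurred at radius up to order $m_ja_j$. A jump that has not yet been covered is recorded as a *debt*. Only debts outstanding at the end are forgiven.

> **Algorithm 1: TOLLGATE**
>
> **Initialize:** $h\gets0$, $j\gets0$, $P\gets0$, $\mathcal D\gets\emptyset$, and choose tolls. While $h=0$, take the output of $\mathcal A$ to be $0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Give $h$ to $\mathcal A$ and get $v_t$. Play the projection $w_t$ of $v_t$ onto the ball of radius $2a_j$. Receive $g_t$.
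> 2. **If** $\|g_t\|>h$:
>    - Send $\tilde g_t=0$ to $\mathcal A$. If $j\ge1$, add the debt $(t,j)$ to $\mathcal D$.
>    - Set $h\gets2\|g_t\|$, $j\gets0$, $P\gets0$, and choose tolls for the new epoch.
> 3. **Otherwise:**
>    - Set $e_t=v_t/\|v_t\|$ if $\|v_t\|>2a_j$, and $e_t=0$ if not. Set $p_t=\max\{0,-g_t\cdot e_t\}$.
>    - Send $\tilde g_t=g_t+p_te_t$ to $\mathcal A$, and set $P\gets P+p_t$.
>    - If $P>m_jh$, the toll is paid. Clear every $(s,i)\in\mathcal D$ with $4a_i\le m_ja_j$, then set $j\gets j+1$ and $P\gets0$.

Several ingredients are borrowed. Guess-and-double epochs appear in [1], and hints and artificial constraints are from [6]. The correction $\tilde g_t$ is the constraint reduction of [13], in the form given in [14]. Raising the stakes only after earning reward goes back to [15], and [8] uses negative regret terms to absorb clipping errors. What we add is the system of tolls and debts, through which later epochs pay for earlier jumps.

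Let $R^{\mathcal A}_T(u)=\sum_t\tilde g_t\cdot(v_t-u)$. For a feasible $\phi$, we obtain a base learner by restarting the corresponding known-scale learner in each epoch, on the gradients $\tilde g_t/h$. Its guarantee applies to short epochs by padding with zeros. The hints more than double between epochs and never exceed $2L_{\max}$, so
$$R^{\mathcal A}_T(u)\le4L_{\max}\phi(\|u\|).\tag{2}$$

Our first characterization is exact in $k$. Define the *orbit* of $\phi$ by $a_0=\phi(0)$ and $a_{j+1}=\phi(a_j)$. Say that $\phi$ *saturates at step $k$* if $\Lambda(a_k)\ge T$. This means that the bound already permits linear regret at comparator norm $a_k$.

**Theorem 2.** *Let $\phi$ be a profile, let $k\ge0$, and put $K=k+1$.*

*(a) If $\phi$ is feasible and saturates at step $k$, then $46K\phi$ is $k$-attainable.*

*(b) If $\phi$ is $k$-attainable, then $34K^2\phi$ saturates at step $k$.*

Our second characterization loses only constant factors, in both the regret and $k$. Call a profile *regular* if $\Lambda(x)\ge\min\{T,\log(2+x/\epsilon)\}$ for all $x$. For a regular profile, define
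$$\kappa=\min\{k\in\mathbb N:\ k\,\Lambda(\epsilon T^k)\ge T\}.$$

**Theorem 3.** *Let $\phi$ be a regular profile.*

*(a) Let $j_0\ge0$ be an integer with $\Lambda(2^{j_0}\epsilon)\ge T^{2/5}$. With suitable rungs and tolls, TOLLGATE produces a set $F$ such that*
$$|F|\le j_0+\min\Big\{22\kappa,\ 1+\frac{20\log\rho}{\log T}\Big\}$$
*and, for all $u$,*
$$\sum_{t\notin F}g_t\cdot(w_t-u)\le R^{\mathcal A}_T(u)+167L_{\max}\phi(\|u\|).$$

*(b) Let $C\ge1$ be an integer with $32C(k+1)<\kappa$. Then an adversary with $\rho\le(2T)^{k+1}$ forces, for some $u$,*
$$R_T^{(k)}(u)>CL_{\max}\phi(\|u\|)+\|u\|\sqrt{C\Lambda(\|u\|)\,\|g\|^2_{1:T}} .$$

Theorem 3 applies to every feasible profile, with $j_0=0$, after a constant-factor change. Indeed, random signs show that feasibility implies $\phi(x)\ge x\sqrt{T/2}$. Feasibility also keeps the wealth $\epsilon-\sum_{s\le t}g_s\cdot w_s$ nonnegative on every sequence, so the wealth can at most double in a round. Playing $n\le T$ equal unit gradients therefore gives $\phi(x)\ge nx-2^n\epsilon$. With $n=\min\{T,\lfloor\log(2+x/\epsilon)\rfloor\}$, this yields $nx\le3\phi(x)$. Hence adding $\sqrt T+\min\{T,\log(2+x/\epsilon)\}$ to $\Lambda(x)$ multiplies $\phi$ by less than 9.

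Both upper bounds follow from the next lemma, which is proved in Appendix A.

**Lemma 4.** *Suppose that $m_ja_j\ge4a_{j+1}$ for every rung in every epoch.*

*(i) An epoch that reaches rung $j\ge1$ lasts more than $m_0+\dots+m_{j-1}$ rounds, and clears all older debts on rungs at most $j$. In particular, outstanding debts lie on distinct rungs, with newer debts lower.*

*(ii) Let $b\ge a_0$, and let $a^*$ be the largest $a_j$ among the debts outstanding at the end. Let $F_b$ consist of the rounds of those debts with $a_j>\max\{b,a^*/\rho\}$, with $F_b=\emptyset$ if there are no debts. Put*
$$M(x)=\min\Big\{T,\ \max_{\text{epochs}}\sum_{j:\,a_j<x}m_j\Big\}.$$
*Then for all $u$,*
$$\sum_{t\notin F_b}g_t\cdot(w_t-u)\le R^{\mathcal A}_T(u)+L_{\max}\big(4b+2\|u\|+5\|u\|M(\|u\|)\big).$$

*Proof of Theorem 2.* (a) Use the orbit of $\phi$ for the rungs, and set $m_j=4a_{j+1}/a_j$. Since $a_j\ge\epsilon$ and $\Lambda\ge1$, we have $4\Lambda(a_j)\le m_j\le8\Lambda(a_j)$. The toll $m_k\ge4T$ is never paid. By Lemma 4(i), at most $k$ debts are ever outstanding.

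If $x\le a_k$, then $M(x)\le8k\Lambda(x)$. If $x>a_k$, then $M(x)\le T\le\Lambda(x)$. Lemma 4(ii) with $b=\epsilon$, together with (2), now gives the bound $46KL_{\max}\phi(\|u\|)$.

(b) In Theorem 1, choose recursively $n_j=\lceil16K\Lambda(x_j)\rceil\le17K\Lambda(x_j)$. Let $\tilde a_j$ be the orbit of $34K^2\phi$. Then $x_0\le\tilde a_0$ and $x_{j+1}\le34K^2\phi(x_j)$, so $x_j\le\tilde a_j\le\tilde a_k$ for $j\le k$. If $34K^2\phi$ does not saturate at step $k$, then
$$\sum_jn_j\le17K^2\Lambda(\tilde a_k)<T,$$
and Theorem 1 shows that $\phi$ is not $k$-attainable. $\blacksquare$

For large $k$, we cannot afford a high toll on every rung. We instead place high tolls just below a limited number of outstanding debts.

*Proof of Theorem 3.* (a) Set
$$a_j=2^j\epsilon,\qquad A=\lceil T^{3/10}\rceil,\qquad B=\lceil\tfrac1{10}\log T\rceil .$$
Call a debt *high* if its rung exceeds $j_0$. At the start of each epoch, first set
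$$m_j=8+\Lambda(a_j)-\Lambda(a_{j-1}),$$
reading $\Lambda(a_{-1})$ as $0$. Then *select* the $A$ lowest outstanding high debts, or all of them if there are fewer. For each selected debt on rung $i$, add $2^{B+2}$ to the toll of rung $\max\{i-B,j_0\}$. Paying that toll clears the debt. The hypothesis of Lemma 4 holds because $m_j\ge8$.

**The regret.** The added tolls lie on rungs at least $j_0$, and total at most
$$A2^{B+2}\le16T^{2/5}\le16\Lambda(a_{j_0}).$$
At most $2\log(2+x/\epsilon)$ rungs have $a_j<x$. By regularity,
$$M(x)\le\min\{T,\ 16\log(2+x/\epsilon)+17\Lambda(x)\}\le33\Lambda(x).$$
Lemma 4(ii) gives the stated regret for $F=F_\epsilon$.

**The number of debts.** By Lemma 4(i) and telescoping,
$$\text{an epoch that climbs above rung $j$ lasts more than $\Lambda(a_j)$ rounds.}\tag{3}$$
Let $N$ be the number of high debts ever created. By (3), $N\le T^{3/5}\le A^2$. Also $N\le\log\rho$, because jump norms more than double and the first jump creates no debt.

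Call a high debt on rung $j$ *crowded* if, when it is created, an older debt is outstanding on a rung $i<j+B$. By Lemma 4(i), $i>j$, so the older debt is high too. The current epoch reached rung $j$, so it cleared every selected debt on a rung below $j+B$. The debt on rung $i$ was therefore not selected. Hence $A$ lower debts were selected, and this epoch cleared all of them. A debt is cleared only once, so at most $N/A$ crowded debts are ever created.

Uncrowded high debts that are outstanding at the same time lie at least $B$ rungs apart. At most $10\kappa$ of them lie on rungs $1,\dots,10\kappa B$. Since $a_{10\kappa B}\ge\epsilon T^\kappa$, (3) shows that at most $\kappa$ lie higher. So there are never more than $11\kappa$ of them.

Suppose a crowded debt is ever created. At the start of the epoch that creates the first one, more than $A$ uncrowded high debts are outstanding. Thus $A<11\kappa$, and the number of crowded debts is at most $N/A\le A<11\kappa$. At most $j_0$ outstanding debts are not high. In all cases, $|F|\le j_0+22\kappa$.

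Finally, the rungs represented in $F$ lie in an interval of length $\log\rho$. So $F$ contains at most $1+(\log\rho)/B$ uncrowded high debts. It contains at most $N/A\le(\log\rho)/B$ crowded ones, since $A\ge B$. This gives the second bound on $|F|$.

(b) Put $K=k+1$ and $H=32CK<\kappa$, so that $H\Lambda(\epsilon T^H)<T$. Regularity gives $\Lambda(\epsilon T^H)\ge\min\{T,H\}$, and hence $H^2<T$. We apply Theorem 1 to $C\phi$, with every $n_j=\lfloor T/K\rfloor$. For $j\le k$,
$$x_j\le8KC\epsilon(2T)^k\le\epsilon T^H .$$
Therefore $16\max\{K,C\Lambda(x_j)\}\le T/(2K)\le n_j$, as required. Also $\prod_j2Kn_j\le(2T)^K$. $\blacksquare$

## 4 Examples

We use two known-scale guarantees of McMahan and Orabona [3, Table 1, rows E and F]. In any Hilbert space, universal constant multiples of the following profiles are feasible:
$$1+x\sqrt{T\log(2+xT)},\qquad\sqrt T+x\sqrt{T\log(2+x)}.\tag{4}$$

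### 4.1 Polynomial Bounds

In this subsection, constants may depend on $k$ and on the exponent, but not on $T$.

**Corollary 5.** *Fix $k\ge0$ and $q,r>1$.*

*(a) The guarantee $R_T^{(k)}(u)=O((1+\|u\|^q)L_{\max}\sqrt T)$ is achievable if and only if $q\ge2^{1/(k+1)}$.*

*(b) Let $\beta_0=\frac12$ and $\beta_{j+1}=\max\{\beta_j+\frac12,\ r\beta_j\}$. The guarantee*
$$R_T^{(k)}(u)=O\Big(L_{\max}\big(\sqrt T+\|u\|\sqrt{T\log(2+\|u\|)}+\|u\|^r\big)\Big)$$
*is achievable if and only if $(r-1)\beta_k\ge1$. For $k=0,1,2$, the least such $r$ is $3$, $2$ and $(1+\sqrt5)/2$ respectively.*

*Proof.* (a) Take $\phi(x)=C(1+x+x^q)\sqrt T$, which is feasible for large $C$ by (4). For any fixed $C\ge1$, its orbit satisfies $T^{\alpha_j}\le a_j=O(T^{\alpha_j})$, where $\alpha_0=\frac12$ and $\alpha_{j+1}=q\alpha_j+\frac12$. By induction, $\frac12+(q-1)\alpha_k=q^{k+1}/2$. Hence
$$T^{q^{k+1}/2}\le\Lambda(a_k)=O\big(T^{q^{k+1}/2}\big).$$
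If $q^{k+1}\ge2$, then $\phi$ saturates at step $k$. Otherwise no fixed multiple of $\phi$ does so for large $T$. Apply Theorem 2.

(b) Take $\phi(x)=C(\sqrt T+x\sqrt{T\log(2+x)}+x^r)$. Now $T^{\beta_j}\le a_j\le T^{\beta_j+o(1)}$, and $\Lambda(a_k)=Ca_k^{r-1}+T^{1/2+o(1)}$. The same argument applies. $\blacksquare$

The case $k=0$ recovers the exponents of [5, 6, 7]. One forgiven round improves them from $2$ to $\sqrt2$ and from $3$ to $2$.

### 4.2 The Exponential Penalty

Fix $\gamma\ge\frac12$, and define
$$\Lambda_\gamma(x)=\sqrt T\log^\gamma(2+xT),\qquad k_\gamma=\Big(\frac{\sqrt T}{\log^\gamma T}\Big)^{\frac1{1+\gamma}},\qquad E_k=2^{(\sqrt T/(k+1))^{1/\gamma}} .$$
The choice $\gamma=1$ gives the $\|u\|\log\|u\|$ dependence of [1]. The choice $\gamma=\frac12$ gives the optimal known-scale bound.

**Corollary 6.** *(a) A single learner guarantees, for all $k\ge0$ and all $u$ simultaneously,*
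$$R_T^{(k)}(u)=O\big(L_{\max}(\|u\|\Lambda_\gamma(\|u\|)+E_k)\big).$$
*The term $E_k$ can be replaced by $1$ whenever $k\ge\min\{22\lceil k_\gamma\rceil,\ 1+20\log\rho/\log T\}$.*

*(b) For every integer $C\ge1$ there is a $c=c(C,\gamma)>0$ with the following property. If $k+1\le ck_\gamma$, then no learner guarantees*
$$R_T^{(k)}(u)\le CL_{\max}(\|u\|\Lambda_\gamma(\|u\|)+E_k^{\,c})\quad\text{for all }u,$$
*even on sequences with $\rho\le(2T)^{k+1}$.*

*Proof.* The profile $\epsilon+x\Lambda_\gamma(x)$ is regular for every $\epsilon\ge1/T$, because $\sqrt{Ty}\ge\min\{T,y\}$.

(a) Run the learner of Theorem 3(a) with $\epsilon=1$ and $j_0=0$, using the base learner given by (2) and (4). We have $\kappa\le\lceil k_\gamma\rceil$, which proves the second claim. For the first, apply Lemma 4(ii) to the same run with $b=2E_k$. A debt on a rung $j$ with $a_j>b$ has $\Lambda_\gamma(a_{j-1})\ge T/(k+1)$. By (3), there are at most $k$ such debts.

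(b) Let $c\le1$, $K=k+1$, $H=32CK$ and $\epsilon=E_k^{\,c}$. The assumption $K\le ck_\gamma$ implies $K\log T\le c(\sqrt T/K)^{1/\gamma}$. Therefore
$$\log(2+\epsilon T^{H+1})\le\log\epsilon+3H\log T\le97Cc\,(\sqrt T/K)^{1/\gamma}.$$
It follows that $H\Lambda_\gamma(\epsilon T^H)\le32C(97Cc)^\gamma T$, which is below $T$ for small $c$. Hence $H<\kappa$, and Theorem 3(b) applies. $\blacksquare$

For $\gamma=1$ and $k$ a small constant multiple of $T^{1/4}/\sqrt{\log T}$, the penalty is still $\exp(\Theta(T^{1/4}\sqrt{\log T}))$. Increasing $k$ by a constant factor removes it.

### 4.3 Bounds That Adapt to the Gradients

**Corollary 7.** *Let $W=\mathbb R^d$ and $\lambda=\log(2+\|u\|T)$. The number of forgiven rounds necessary and sufficient for regret*
$$O\Big(\|u\|\sqrt{\|g\|^2_{1:T}\lambda}+L_{\max}(1+\|u\|\lambda)\Big)$$
*is $\Theta(\sqrt{T/\log T})$.*

*Proof.* Given valid nondecreasing hints, the FreeRange algorithm of [7, Section 3.1] guarantees
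$$R^{\mathcal A}_T(u)=O\Big(\|u\|\sqrt{(h_T^2+\|\tilde g\|^2_{1:T})\lambda}+h_T(1+\|u\|\lambda)\Big).$$
Use it as the base learner. We have $h_T\le2L_{\max}$ and $\|\tilde g_t\|\le\|g_t\|$. The profile $1+x\log(2+xT)$ is regular, has $\kappa=\Theta(\sqrt{T/\log T})$, and admits $j_0=\lceil T^{2/5}\rceil=O(\kappa)$. Both directions now follow from Theorem 3. $\blacksquare$

## 5 Conclusions

We have measured the cost of an unknown gradient bound by counting the rounds that must be forgiven. The impossibility result of [1] survives the deletion of polynomially many rounds, but only when the gradients span a superpolynomial range. For polynomial regret bounds, each forgiven round replaces the best exponent $q$ by $\sqrt q$.

The forgiven rounds are chosen in hindsight, and their losses can be enormous, as [1] requires. Our lower bound uses an adversary that sees $w_t$, so it does not address randomized learners facing an oblivious adversary. We also leave open whether the factors polynomial in $k$ in Theorem 2 can be removed by a finer criterion.

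## References

[1] A. Cutkosky and K. Boahen. Online convex optimization with unconstrained domains and losses. NIPS 2016. arXiv:1703.02622.

[2] A. Cutkosky and K. Boahen. Online learning without prior information. COLT 2017. arXiv:1703.02629.

[3] H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. COLT 2014. arXiv:1403.0628.

[4] F. Orabona and D. Pál. Open problem: Parameter-free and scale-free online algorithms. COLT 2016.

[5] F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018. arXiv:1601.01974.

[6] A. Cutkosky. Artificial constraints and Lipschitz hints for unconstrained online learning. arXiv:1902.09013, 2019.

[7] Z. Mhammedi and W. M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. COLT 2020. arXiv:2002.12242.

[8] A. Cutkosky and Z. Mhammedi. Fully unconstrained online learning. arXiv:2405.20540, 2024.

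[9] Y. Zhao, A. Jacobsen, N. Cesa-Bianchi and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.

[10] J. Grand-Clément, J. Kwon and F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.

[11] T. van Erven, S. Sachs, W. M. Koolen and W. Kotłowski. Robust online convex optimization in the presence of outliers. COLT 2021. arXiv:2107.01881.

[12] J. Zhang and A. Cutkosky. Unconstrained robust online convex optimization. arXiv:2506.12781, 2025.

[13] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT 2018.

[14] A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML 2020.

[15] M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. NIPS 2012. arXiv:1211.2260.

## A Proof of Lemma 4

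Each jump has more than twice the norm of the previous one. This has three consequences:

- The norms of all jumps sum to at most $2L_{\max}$.
- The norms of the jumps before an epoch with hint $h$ sum to at most $h$.
- The hints of all epochs sum to at most $4L_{\max}$.

**Part (i).** Since $p_t\le h$, paying the toll $m_i$ takes more than $m_i$ rounds. No toll is paid while $h=0$. An epoch that reaches rung $j$ has paid the toll of rung $j-1$. As $m_{j-1}a_{j-1}\ge4a_j$, that payment clears every debt on rungs at most $j$.

**Part (ii).** Let $j_t$ be the rung on which $w_t$ is played. We treat jumps and other rounds separately.

**Rounds that are not jumps.** The vector $\tilde g_t$ is either $g_t$ or its projection orthogonal to $e_t$. So $\|\tilde g_t\|\le\|g_t\|\le h$, and the hints are valid. Also $\tilde g_t\cdot e_t\ge0$, and $v_t-w_t$ is a nonnegative multiple of $e_t$. If $p_t>0$, then $w_t=2a_{j_t}e_t$. Therefore
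$$g_t\cdot(w_t-u)=\tilde g_t\cdot(w_t-u)+p_t\,e_t\cdot(u-w_t)\le\tilde g_t\cdot(v_t-u)+p_t(\|u\|-a_{j_t})-p_ta_{j_t}.$$

Within one epoch, the $p_t$ on rung $j$ sum to at most $(m_j+1)h$. This is at most $\frac54m_jh$, because $m_j\ge4$. Over the whole epoch they sum to at most $Th$. Summing over epochs gives
$$\sum_tp_t(\|u\|-a_{j_t})\le\|u\|\sum_{t:\,a_{j_t}<\|u\|}p_t\le5L_{\max}\|u\|M(\|u\|).$$
Put $Z=\sum_tp_ta_{j_t}$. Since $\tilde g_t=0$ on jumps,
$$\sum_{t\text{ not a jump}}g_t\cdot(w_t-u)\le R^{\mathcal A}_T(u)+5L_{\max}\|u\|M(\|u\|)-Z.\tag{5}$$
Each payment of a toll $m_j$ in an epoch with hint $h$ contributes at least $m_ja_jh$ to $Z$. Different payments use disjoint rounds.

**Jumps outside $F_b$.** A jump contributes at most $\|g_t\|\|u\|+2a_{j_t}\|g_t\|$. The first terms sum to at most $2L_{\max}\|u\|$. For the second terms, every jump outside $F_b$ belongs to at least one of three classes.

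1. *Jumps with $a_{j_t}\le b$.* These include all jumps on rung $0$, and contribute at most $4bL_{\max}$.

2. *Cleared debts.* The debts cleared by one payment on rung $j$ all precede the current epoch and satisfy $2a_{j_t}\le m_ja_j/2$. Together they contribute at most $m_ja_jh/2$. Over all payments, the total is at most $Z/2$.

3. *Outstanding debts with $a_{j_t}\le a^*/\rho$.* These contribute at most $4a^*L_{\max}/\rho=4a^*L_1$. The epoch that created the highest outstanding debt had hint at least $2L_1$, and it paid the toll just below that debt's rung. Hence $Z\ge8a^*L_1$, and this class also contributes at most $Z/2$.

Adding these contributions to (5) cancels $Z$ and proves the lemma. $\blacksquare$

## B Unknown Horizon

Two of our upper bounds extend to a learner that does not know $T$: Corollary 5(a), and the removal of the penalty with $O(k_\gamma)$ forgiven rounds in Corollary 6(a). Play $w_1=0$, and split the remaining rounds into blocks $[2^n,2^{n+1})$ for $n\ge1$. The first round adds at most $L_{\max}\|u\|$ to the regret.

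**Removing the penalty.** In block $n$, run a fresh copy of the learner of Theorem 3(a), with horizon $2^n$, the corresponding $\Lambda_\gamma$, and $\epsilon=2^{-n}$. For the base learner, multiply the plays of the first learner in (4) by $\epsilon$. This shows that a constant multiple of the profile is feasible. The profile is regular, and its $\kappa$ is at most $\lceil k_\gamma\rceil$ evaluated at horizon $2^n$. Over all blocks, the values of $\epsilon$ sum to at most $1$. The terms $\|u\|\Lambda_\gamma(\|u\|)$ and the numbers of forgiven rounds each sum to at most a constant times their bounds in the last block.

**Corollary 5(a).** Keep one list of debts throughout. At each block boundary, start a new epoch without changing $h$. In block $n$, use the rungs and tolls of Theorem 2(a) for
$$\phi_n(x)=C(1+x+x^q)2^{n/2},$$
and restart the base learner, with horizon $2^n$, in every epoch. No epoch climbs above rung $k$, so at most $k$ debts are outstanding at any time. Forgive all of them, which leaves class 3 in Appendix A empty.

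Each $a_j$ is nondecreasing in $n$. Testing an old debt against the current value of $a_j$ can therefore only overestimate its cost, and the bound for class 2 is unchanged. Class 1 is bounded using the final value of $a_0$. After $Z$ is cancelled, an epoch with hint $h$ in block $n$ contributes $O((k+1)h\,\phi_n(\|u\|))$. This quantity grows by a factor of at least $\sqrt2$ from each epoch to the next. The total is thus $O((1+\|u\|^q)L_{\max}\sqrt T)$. $\blacksquare$
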